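# How many moments does an invariant signature need? A sharp discrimination theorem (and why few random templates suffice)

Claude

*Autonomous unpublished manuscript*

## Abstract

Poggio, Mutch, Anselmi, Rosasco, Leibo and Tacchetti showed that group averages of powers of dot products give an invariant signature of an image, and that the infinite family of all moments determines its orbit. They conjectured that finitely many moments, known approximately, determine the orbit approximately. We prove this for unit vectors in $\mathbb R^d$, compact orthogonal groups and enough Gaussian templates. For finite groups we find the worst-case number of moments up to an absolute constant.

Part I treats exact moments, for all templates. If $|G|\le\binom{K+D}{D}$, the moments of order at most $K$ determine the orbit to within $24D/K$, in every dimension. For an infinite group, $|G|$ is replaced by the dimension of a space of polynomials on the orbit.

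Part II obtains the same resolution, up to a constant, from an explicit finite precision. It uses $O(\log n)$ random templates for $n$ images, or $O(d\log 2K)$ for all images.

Part III gives matching examples. For $d\ge2$ and $1/N\le\epsilon<1/115$, the order needed for resolution $\epsilon$, in the worst case over groups with at most $N$ elements, is

$$\Theta\left(\frac1\epsilon\,\min\left\{d,\ \frac{\log N}{\log(1/\epsilon)}\right\}\right).$$

## 1 Summary

An image is a unit vector $u\in\mathbb R^d$. Its transformations form a compact group $G\le O(d)$ with Haar probability measure $dg$. A module that has stored the transformations of a template $t$ can compute the moments

$$m_t^p(u)=\int_G\langle u,gt\rangle^p\,dg,\qquad p=1,2,\dots$$

The main result of Poggio et al. [21] on this module has two halves. The moments are invariant (their Proposition 2), and the family of all moments discriminates between orbits (their Facts 1 and 5). The second half needs infinitely many exact measurements. A finite version is conjectured in their Propositions 4, 5 and 7, with no estimate of the order $K$ or the tolerance $\delta$.

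We give a finite version that is governed by one number. Let $N\ge2$ bound the dimension of the space of polynomials of degree at most $K$ on an orbit. For a finite group, any $N\ge|G|$ will do. Let $D$ be the least positive integer with $\binom{K+D}{D}\ge N$.

- **Order.** Images whose moments agree up to order $K$, for all templates, have orbits within distance $24D/K$ (Theorem 1).
- **Precision.** Agreement to within $\exp(-CK\log^3(KN))$, for all unit templates, still gives distance $O(D/K)$ (Theorem 2).
- **Templates.** With high probability it suffices to test $O(\log n)$ Gaussian templates for $n$ given images, or $O(d\log 2K)$ for all images (Theorem 3).
- **Optimality.** For $d\ge2$ and $K<N$, the worst resolution over groups with at most $N$ elements is $\min\{K,d,D\}/K$, up to absolute constants. Cyclic groups attain it (Theorem 4).

For example, once $K\ge\sqrt{2|G|}$, the resolution is at most $48/K$ for every finite group in every dimension.

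## 2 Introduction

Later work on the signatures of [21] mostly compares distributions of dot products. Anselmi et al. [3, 4] prove discrimination using whole distributions, and approximate a distance between distributions with finitely many templates. Mroueh, Voinea and Poggio [17] approximate an invariant kernel. For finite groups, the orbit distance itself can be controlled by pooling with a maximum or by sorting [5, 8]. These results do not say how many moments are needed.

Moments are polynomial invariants. For a finite group, Noether's theorem [20] therefore shows that order $|G|$ separates all orbits, and cyclic groups need this order. About $2d$ generic members of a separating polynomial family suffice [10]. For *generic* images in suitable representations, order three is enough [6, 11]. The separating order also governs the sample complexity of orbit recovery in strong noise [6]. Our question concerns *all* images and a prescribed resolution.

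Classical approximation theory gives two partial answers. The Jackson theorem of Newman and Shapiro [19], applied to the distance from an orbit, gives resolution $O(d/K)$. A routine Chebyshev argument, recalled in Section 3.4, gives $O(\log(2|G|)/K)$. Related arguments bound covering radii of designs [12] and compare distributions on the line through their moments [15].

For $d\ge\log|G|$ and $\epsilon\ge1/|G|$, our bound saves a factor of order $\log(1/\epsilon)$ over the better of these two answers, and no further saving is possible. To our knowledge, the bound $D/K$, its stable form and the matching worst-case estimate are new.

### 2.1 Plan of the paper

Part I counts polynomials on one orbit. If a distant orbit has the same moments, the count must grow quickly with the degree. A theorem of Macaulay limits that growth. Part II repeats the argument with a regularized count, which requires a stable form of Macaulay's bound, and then samples the templates. Part III constructs the examples.

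**Remarks**

- **Borrowed ideas.** Lemma 1 adapts the method of applying a polynomial entrywise and comparing trace with rank, as in Alon [2]. Lemma 3 uses ridge leverage scores [1]. Its random weights are inspired by the isolation lemma [18] and by exponential perturbations in online learning [14]. Theorem 3 uses standard double sampling [13]. Part III uses the familiar description of abelian invariants by a lattice; see [7].
- **Conventions.** Logarithms are natural unless a base is shown. The letter $C$ denotes a sufficiently large absolute constant. Constants have not been optimized.

## 3 Part I: Discrimination from Finitely Many Moments

**Summary of Part I.** *We bound the growth of the space of polynomials on an orbit from below and from above. Comparing the two bounds gives the resolution of exact moments.*

### 3.1 Signatures and dimensions

*Summary. This section fixes the notation for Parts I and II.*

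**Definition 1.** For unit vectors $u,v$ and an integer $K\ge1$, put

$$d_G(u,v)=\min_{g\in G}|gu-v|,\qquad \Delta_K(u,v)=\max_{1\le p\le K}\ \max_{|t|=1}|m_t^p(u)-m_t^p(v)|.$$

Powers of linear forms span the polynomials. Hence $\Delta_K(u,v)=0$ exactly when every invariant polynomial of degree at most $K$ takes the same value at $u$ and $v$.

**Definition 2.** An integer $N\ge2$ is *admissible* for $(G,K)$ if, on every orbit, the polynomials of degree at most $K$ form a space of dimension at most $N$. Put

$$D(K,N)=\min\Big\{D\ge1:\ \binom{K+D}{D}\ge N\Big\}.$$

There are three basic examples.

- For a finite group, every $N\ge\max\{2,|G|\}$ is admissible.
- For every compact group, $N=\binom{K+d}{d}$ is admissible, and then $D=d$.
- For continuous shifts of trigonometric polynomials of degree at most $B\ge1$ on the circle, $N=2KB+1$ is admissible.

Fix $u,v$ and write $\sigma=d_G(u,v)\le2$. Let $\mu$ and $\nu$ be the laws of $g^{-1}u$ and $g^{-1}v$. Their supports are at distance $\sigma$, and $m_t^p(u)=\int\langle x,t\rangle^p\,d\mu(x)$.

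For a unit vector $x$, let $\tilde x=(1,x)/\sqrt2$ and $\xi_j(x)=\tilde x^{\otimes j}$. For $\lambda>0$ define

$$\rho_j=\int\xi_j\xi_j^{\top}d\mu,\qquad h(j)=\operatorname{rank}\rho_j,\qquad h(j,\lambda)=\operatorname{tr}\rho_j(\rho_j+\lambda)^{-1}.$$

The number $h(j)$ is the dimension of the space of polynomials of degree at most $j$ on the orbit of $u$. The regularized count $h(j,\lambda)$ increases to $h(j)$ as $\lambda$ decreases to $0$. Since $\operatorname{tr}\rho_j=1$,

$$\tfrac12\le h(j,\lambda)\le h(j)\qquad(0<\lambda\le1).\tag{1}$$

### 3.2 The growth lemma

*Summary. Two distant orbits with nearly equal moments carry many more polynomials of degree $2k$ than of degree $k$.*

**Lemma 1 (Growth lemma).** *Let $k\ge1$ and $\zeta=\sqrt{2\Delta_{4k}(u,v)}$. For all $\lambda,\lambda'>0$,*

$$h(k,\lambda)\le h(2k,\lambda')\left(4e^{-2k\sigma}+72^k\,\frac{2\zeta+\lambda'}{\lambda}\right).$$

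*Proof.* We first compare the two measures. For $j\le4k$,

$$\Big|\int\xi_j\,d(\mu-\nu)\Big|^2=\iint\Big(\frac{1+\langle x,y\rangle}2\Big)^j d(\mu-\nu)(x)\,d(\mu-\nu)(y)\le\zeta^2.$$

Indeed, the inner integral is a convex combination of moment differences for the template $y$. It follows that every tensor $b$ of order $j\le2k$ satisfies

$$\Big|\int\langle b,\xi_j\rangle^2\,d(\mu-\nu)\Big|\le\zeta|b|^2.\tag{2}$$

Next we choose a polynomial. Put $a_0=1-\sigma^2/4$, so that $\langle\tilde x,\tilde y\rangle\in[0,a_0]$ on the support of $\mu\otimes\nu$. With $\mathrm{Ch}_k$ the Chebyshev polynomial, let

$$Q(a)=\frac{\mathrm{Ch}_k(2a/a_0-1)}{\mathrm{Ch}_k(2/a_0-1)}=\sum_{j=0}^kQ_ja^j.$$

The denominator is $\cosh(2k\omega)$, where $\tanh\omega=\sigma/2$, so it is at least $e^{k\sigma}/2$. The roots of $Q$ are $a_0s_i$, where $s_i\in(0,1)$ are the roots of $\mathrm{Ch}_k(2a-1)$. Thus

$$Q(1)=1,\qquad |Q|\le2e^{-k\sigma}\ \text{on }[0,a_0],\qquad \sum_j|Q_j|\le\prod_i\frac{1+s_i}{1-s_i}=\mathrm{Ch}_k(3)\le6^k.\tag{3}$$

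If $a_0=0$, take $Q(a)=a^k$, which satisfies the same bounds.

Write $h=h(k,\lambda)$, $c_x=(\rho_k+\lambda)^{-1}\xi_k(x)$ and $P(x,y)=\langle c_x,\xi_k(y)\rangle$. Diagonalizing $\rho_k$ gives

$$\int P(x,x)\,d\mu=h,\qquad \iint P^2\,d\mu\,d\mu\le h,\qquad \int|c_x|^2d\mu\le h/\lambda.$$

Let $B(x,y)=P(x,y)\,Q(\langle\tilde x,\tilde y\rangle)$. If $e_0$ is the added coordinate vector, then $\langle\sqrt2e_0,\tilde y\rangle=1$. So $B(x,y)=\langle b_x,\xi_{2k}(y)\rangle$, where

$$b_x=c_x\otimes\sum_jQ_j\,\tilde x^{\otimes j}\otimes(\sqrt2e_0)^{\otimes(k-j)},\qquad \int|b_x|^2d\mu\le72^kh/\lambda.$$

Apply (2) to $b_x$, then (3), then (2) to $c_x$:

$$\begin{aligned}\iint B^2d\mu\,d\mu&\le\iint B^2d\mu\,d\nu+72^k\zeta h/\lambda\\&\le4e^{-2k\sigma}(h+\zeta h/\lambda)+72^k\zeta h/\lambda\\&\le h\big(4e^{-2k\sigma}+2\cdot72^k\zeta/\lambda\big).\end{aligned}$$

Finally, $h=\int B(x,x)\,d\mu=\int\langle b_x,\xi_{2k}(x)\rangle\,d\mu$. The Cauchy–Schwarz inequality for the form $\rho_{2k}+\lambda'$ gives

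$$h^2\le h(2k,\lambda')\left(\iint B^2d\mu\,d\mu+\lambda'\int|b_x|^2d\mu\right).$$

Substitute the two estimates and divide by $h$. □

### 3.3 Limits on growth

*Summary. A small family of monomials that is closed under division grows slowly, however many variables it uses.*

Order the monomials of each degree in $z_1,z_2,\dots$ colexicographically: compare the exponents of the last variable in which they differ. In particular, the monomials in $z_1,\dots,z_i$ precede all the others. For a set $S$ of monomials of degree $j+1$, let $\partial S$ be the set of their divisors of degree $j$.

**Fact 1 (Macaulay [16]; see also [9]).** *Among sets $S$ of a given finite size and degree, the initial segment in this order minimizes $|\partial S|$.*

**Lemma 2.** *Consider a set of monomials in finitely many variables that is closed under division and has $o_j$ members of degree $j$. If $k,D\ge1$ and $o_k\le\binom{k+D}{D}$, then $o_{2k}\le2^Do_k$.*

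*Proof.* Suppose that $j\ge1$ and $o_j\le\binom{j+D}{D}$. Let $S$ be the initial segment of size $o_{j+1}$ in degree $j+1$. By Fact 1, $|\partial S|\le o_j$.

The set $S$ uses only $z_1,\dots,z_{D+1}$. Otherwise $\partial S$ would contain all $\binom{j+D}{D}$ monomials of degree $j$ in those variables, and at least one more.

Give the pair $(z^\alpha,z^\alpha/z_i)$ weight $\alpha_i$. Each member of $S$ has total weight $j+1$. Each member of $\partial S$ has total weight at most $j+D+1$. Therefore

$$o_{j+1}\le\frac{j+1+D}{j+1}\,o_j\le\binom{j+1+D}{D}.$$

By induction, $o_{2k}\le o_k\binom{2k+D}{D}/\binom{k+D}{D}\le2^Do_k$. □

### 3.4 The discrimination theorem

**Theorem 1.** *Let $G\le O(d)$ be compact, let $N$ be admissible for $(G,K)$, and put $D=D(K,N)$. All unit vectors $u,v$ with $\Delta_K(u,v)=0$ satisfy*

$$d_G(u,v)\le\frac{24D}{K}.$$

*Proof.* Since $\sigma\le2$, we may assume $K\ge12D$. Put $k=\lfloor K/4\rfloor$, so that $k\ge3D$ and $K\le5k$. In Lemma 1, let $\lambda'\to0$ and then $\lambda\to0$. This gives

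$$e^{2k\sigma}h(k)\le4h(2k).$$

Call a monomial in the coordinates of $\tilde x$ *standard* if, on the orbit of $u$, it is not a linear combination of earlier monomials of the same degree. There are $h(j)$ standard monomials of degree $j$. Multiplying a relation by a variable preserves the order, so the standard monomials are closed under division. Moreover,

$$h(k)\le\binom{K+D}{D}\le5^D\binom{k+D}{D}\le\Big(1+\frac{k}{4D}\Big)^{3D}\binom{k+D}{D}\le\binom{k+4D}{4D}.$$

Lemma 2 gives $h(2k)\le2^{4D}h(k)$. Hence $\sigma\le(4D+2)\log2/(2k)\le24D/K$. □

**Remark (the direct Chebyshev bound).** For finite $G$, integrate $Q(\langle\tilde u,\tilde y\rangle)^2$ against $\mu$ and $\nu$. By (3),

$$1/|G|\le4e^{-2k\sigma}+36^k\Delta_{2k}(u,v).$$

So for even $K$, the condition $\Delta_K\le6^{-K}/(2|G|)$ implies $\sigma\le\log(8|G|)/K$. This argument pays for the whole size of the orbit. Theorem 1 pays only for the ratio $h(2k)/h(k)$.

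## 4 Part II: Finite Precision and Random Templates

**Summary of Part II.** *Ranks are unstable under perturbation, so Theorem 1 gives no explicit tolerance. We prove an analogue of Lemma 2 for regularized counts. It yields an explicit tolerance, after which the templates can be sampled.*

### 4.1 A stable form of Macaulay's bound

*Summary. The regularized count is a sum of scores, one for each monomial, and the level sets of the scores are closed under division. These sets could be too large for Lemma 2. A random rescaling of the variables moves a fixed share of the total onto few monomials.*

**Lemma 3.** *Let $k\ge1$ and $N\ge2$, and suppose that $h(j)\le N$ for $j\le2k$. Put $\Lambda=\log((2k+1)N)$ and $\theta=\exp(-5000k\Lambda^2)$. If the integer $D'$ satisfies $\binom{k+D'}{D'}\ge e^{41\Lambda}$, then*

$$h(2k,\lambda)\le2^{D'+2}\,h(k,\theta\lambda)\qquad(0<\lambda\le1).$$

*Proof.* The vectors $\tilde x$, for $x$ in the support of $\mu$, span a space of dimension $h(1)\le N$. Let $z_i$ be orthonormal coordinates on it, regarded as functions of $x$. Then $|z_i|\le1$. The nonzero eigenvalues of $\rho_j$ are those of the operator

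$$\Gamma_j=\sum_{|\alpha|=j}\binom j\alpha\,z^\alpha\otimes z^\alpha\quad\text{on }L^2(\mu).$$

Note that $\Lambda>1$. Put $\beta=100\Lambda$ and $W=12\beta$. Let $w_i=\Lambda+WX_i$, where the $X_i$ are independent exponential variables of mean one, and let $b=\max_iw_i$.

*Step 1: scores.* For $|\alpha|=j\le2k$, define

$$\phi_\alpha=\lambda^{-1/2}\,e^{b(2k-j)/2}\,e^{\langle w,\alpha\rangle/2}\,z^\alpha.$$

Let $L_j$ be the Gram matrix in $L^2(\mu)$ of these functions of degree $j$. The *score* $\ell_\alpha\in[0,1)$ is the corresponding diagonal entry of $L_j(I+L_j)^{-1}$. Equivalently,

$$\frac1{1-\ell_\alpha}=\min\Big\{|c|^2+\Big\|\sum_{|\alpha'|=j}c_{\alpha'}\phi_{\alpha'}\Big\|^2:\ c_\alpha=1\Big\}.$$

For $j<2k$ we have $\phi_{\alpha+e_i}=e^{(w_i-b)/2}z_i\phi_\alpha$, and the multiplier has modulus at most one. Shifting the indices of a minimizer by $e_i$ therefore shows that

$$\ell_{\alpha+e_i}\le\ell_\alpha.\tag{4}$$

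In each degree the scores sum to at most $\operatorname{rank}L_j\le N$. Put $\psi(a)=\log(1+a)$ and $\tau_\alpha=\sum_i\psi(\alpha_i)$. The monomial $z^\alpha$ has $e^{\tau_\alpha}$ divisors. Summing (4) over them gives

$$e^{\tau_\alpha}\ell_\alpha\le(2k+1)N=e^\Lambda.\tag{5}$$

The multinomial coefficients of degree $j\ge1$ lie between $1$ and $j^j$, and $e^{w_i}\ge2k$. So $\sum\phi_\alpha\otimes\phi_\alpha$ is at least $\Gamma_{2k}/\lambda$ in degree $2k$, and at most $e^{2kb}\Gamma_k/\lambda$ in degree $k$. Monotonicity of eigenvalues gives

$$\sum_{|\alpha|=2k}\ell_\alpha\ge h(2k,\lambda),\qquad \sum_{|\alpha|=k}\ell_\alpha\le h(k,e^{-2kb}\lambda).\tag{6}$$

*Step 2: averaging over the weights.* In Steps 2–4 all exponents have degree $2k$, so $\phi_\alpha$ does not involve $b$. Write $\Pi=L_{2k}(I+L_{2k})^{-1}$ and

$$a_\alpha=\sum_{\alpha'}\Pi_{\alpha\alpha'}^2,\qquad s_\alpha=\ell_\alpha-a_\alpha,\qquad J(\alpha,\alpha')=\sum_i(\alpha_i-\alpha'_i)\big(\psi(\alpha_i)-\psi(\alpha'_i)\big).$$

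All three are nonnegative; for $s_\alpha$ this follows from $0\preceq\Pi\preceq I$.

Let $A_i=\operatorname{diag}(\alpha_i)$ and $\partial_i=\partial/\partial w_i$. From $\partial_iL_{2k}=\frac12(A_iL_{2k}+L_{2k}A_i)$ we obtain

$$\partial_i\Pi=\tfrac12(A_i\Pi+\Pi A_i)-\Pi A_i\Pi,\qquad \partial_i\ell_\alpha=\alpha_is_\alpha+\sum_{\alpha'}\Pi_{\alpha\alpha'}^2(\alpha_i-\alpha_i').$$

The function $F_i=\sum_\alpha\psi(\alpha_i)\ell_\alpha$ is nonnegative and bounded, with bounded derivative. Integration by parts against the exponential density gives $\mathbb E\,\partial_iF_i\le\mathbb EF_i/W$. Sum over $i$, symmetrize in $\alpha,\alpha'$, and use $\alpha_i\psi(\alpha_i)\ge\psi(\alpha_i)$. The result is

$$\mathbb E\sum_\alpha s_\alpha\tau_\alpha+\frac12\,\mathbb E\sum_{\alpha,\alpha'}\Pi^2_{\alpha\alpha'}J(\alpha,\alpha')\le\frac UW,\qquad U:=\mathbb E\sum_\alpha\ell_\alpha\tau_\alpha.\tag{7}$$

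*Step 3: counting neighbors.* We claim that

$$Z_\alpha:=\sum_{\alpha'}e^{-\beta J(\alpha,\alpha')}\le e^{1+\tau_\alpha/2}.\tag{8}$$

Dropping the constraint on the degree of $\alpha'$ gives $Z_\alpha\le\prod_if(\alpha_i)$, where

$$f(a)=\sum_{j\ge0}e^{-\beta(a-j)(\psi(a)-\psi(j))}.$$

If $|a-j|=s$, then

$$(a-j)(\psi(a)-\psi(j))\ge\frac{s^2}{1+a+s}\ge\frac12\min\Big\{\frac{s^2}{1+a},\,s\Big\}.$$

For $a\ge1$, comparison with integrals and the bound $\beta\ge100$ give

$$f(a)\le1+\sqrt{2\pi(1+a)/\beta}+4/\beta\le\sqrt{1+a}.$$

Also $f(0)\le1+2e^{-\beta/2}\le1+1/N$. There are at most $N$ variables, so (8) follows.

*Step 4: small scores carry at most half of the total.* Put

$$H=\mathbb E\sum_\alpha\ell_\alpha,\qquad V=\mathbb E\sum_\alpha a_\alpha\log(1/\ell_\alpha).$$

Indices with $\ell_\alpha=0$ have zero rows in $\Pi$ and are omitted. Since $\log y\le y$ and $\Pi_{\alpha\alpha'}^2\le\ell_\alpha\ell_{\alpha'}$,

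$$\sum_{\alpha,\alpha'}\Pi^2_{\alpha\alpha'}\log\frac{e^{-\beta J(\alpha,\alpha')}}{Z_\alpha\,\ell_{\alpha'}}\le\sum_\alpha\ell_\alpha.$$

Expand the logarithm and take expectations. Using (7), (8) and $a_\alpha\le\ell_\alpha$, we get

$$V\le2H+\tfrac12U+\tfrac{2\beta}WU=2H+\tfrac23U.$$

In the other direction, (5) and (7) give

$$V\ge\mathbb E\sum_\alpha a_\alpha(\tau_\alpha-\Lambda)\ge U-\tfrac UW-\Lambda H\ge\tfrac{11}{12}U-\Lambda H.$$

Thus $U\le4(\Lambda+2)H\le12\Lambda H$, and $V\le10\Lambda H$.

Call a score *small* if it is less than $e^{-40\Lambda}$. Since $\tau_\alpha\ge\log2$, the expected sum of the small scores is at most

$$\mathbb E\sum_\alpha s_\alpha+\frac V{40\Lambda}\le\frac U{W\log2}+\frac H4\le\frac H2.$$

Let $Y$ be the sum of the remaining scores of degree $2k$. Then $\mathbb EY\ge H/2$ and $Y\le N$.

The event $\max_iX_i>2\Lambda$ has probability at most $Ne^{-2\Lambda}\le1/(9N)$. It contributes at most $1/9$ to $\mathbb EY$, and $1/9\le H/4$ by (1) and (6). We can therefore fix weights for which

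$$b\le2401\Lambda^2,\qquad Y\ge H/4\ge h(2k,\lambda)/4.$$

*Step 5: level sets.* For $0<s<1$, consider the monomials of degree at most $2k$ whose score is at least $\max\{s,e^{-40\Lambda}\}$. By (4) they are closed under division. At most $Ne^{40\Lambda}\le e^{41\Lambda}$ of them have degree $k$, so Lemma 2 applies with $D'$. Integrating its conclusion over $s$ and using (6) gives

$$Y\le2^{D'}\sum_{|\alpha|=k}\ell_\alpha\le2^{D'}h(k,\theta\lambda).\qquad\square$$

### 4.2 Discrimination at finite precision

**Theorem 2.** *Let $G,K,N,D$ be as in Theorem 1. For all unit vectors $u,v$,*

$$\Delta_K(u,v)\le\exp\big(-CK\log^3(KN)\big)\quad\Longrightarrow\quad d_G(u,v)\le\frac{CD}K.$$

*Proof.* By the choice of $C$, we may assume $K\ge6\cdot820^2D$. Put $k=\lfloor K/4\rfloor\ge K/5$ and $D'=164D$, and take $\Lambda,\theta$ from Lemma 3. We have $e^\Lambda\le\binom{K+D}D^2\le(6K/D)^{2D}$, and hence

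$$\binom{k+D'}{D'}\ge\Big(\frac K{820D}\Big)^{164D}\ge\Big(\frac{6K}D\Big)^{82D}\ge e^{41\Lambda}.$$

So Lemma 3 applies.

Let $\kappa=e^{-9k}$. Suppose that $\lambda\le1$ and $\zeta\le\kappa\lambda$, and take $\lambda'=\kappa\lambda$ in Lemma 1. The bracket there is at most $4e^{-2k\sigma}+3e^{-4k}\le7e^{-2k\sigma}$. Lemmas 1 and 3 then give

$$e^{2k\sigma}h(k,\lambda)\le28\cdot2^{D'}\,h(k,\theta\kappa\lambda).\tag{9}$$

Put $M=\lceil\log2N\rceil$. Then $(\theta\kappa)^M=\exp(-O(K\log^3(KN)))$, so the hypothesis ensures $\zeta\le(\theta\kappa)^M$. Apply (9) with $\lambda=(\theta\kappa)^j$ for $j=0,\dots,M-1$. By (1),

$$\Big(\frac{e^{2k\sigma}}{28\cdot2^{D'}}\Big)^M\le\frac{h(k,(\theta\kappa)^M)}{h(k,1)}\le2N\le e^M.$$

Therefore $2k\sigma\le D'\log2+\log(28e)$, which proves the claim. □

### 4.3 Random templates

*Summary. If some unit template detects a difference, a Gaussian template detects it with constant probability, after a small loss of precision.*

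We use two classical results.

**Fact 2 (Pólya [23]).** *If $P$ is a real monic polynomial of degree $p\ge1$ and $a>0$, the set $\{s\in\mathbb R:|P(s)|\le a^p\}$ has length at most $4a$.*

**Fact 3 (Warren [24]; Pollack and Roy [22]).** *A list of $M$ real polynomials of degree at most $K$ in $s\le M$ variables takes at most $(8eKM/s)^s$ sign patterns in $\{-,0,+\}^M$.*

**Theorem 3.** *Let $G,K,N,D$ be as in Theorem 1. Let $0<\gamma<1$ and $\delta=\exp(-CK\log^3(KN))$. Let $t_1,\dots,t_T$ be independent standard Gaussian vectors in $\mathbb R^d$. Assume one of the following:*

1. *$\mathcal X$ is a fixed set of $n$ unit vectors and $T\ge\log_2(n/\gamma)$;*
2. *$\mathcal X$ is the unit sphere and $T\ge C(d\log2K+\log(1/\gamma))$.*

*Then, with probability at least $1-\gamma$, all $u,v\in\mathcal X$ satisfy*

$$\max_{i\le T,\ p\le K}|m_{t_i}^p(u)-m_{t_i}^p(v)|\le\delta\quad\Longrightarrow\quad d_G(u,v)\le\frac{CD}K.$$

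*Proof.* Let $\delta_0$ be the tolerance in Theorem 2. Take the present $C$ large enough that $\delta\le8^{-K}\delta_0$. Call a pair *far* if $d_G(u,v)>CD/K$. Call a template *blind* for a pair if all $K$ of its moment differences are at most $\delta$ in modulus.

For a far pair, Theorem 2 provides $p\le K$ and a unit vector $t_0$ such that $F(t)=m_t^p(u)-m_t^p(v)$ satisfies $|F(t_0)|>\delta_0$. Write a Gaussian template as $st_0+t^\perp$, with $t^\perp\perp t_0$, and condition on $t^\perp$. Since $F$ is homogeneous, $F(st_0+t^\perp)/F(t_0)$ is monic of degree $p$ in $s$. By Fact 2 with $a=1/8$, the template is blind with probability at most $1/(2\sqrt{2\pi})<1/4$.

In case 1, the failure probability is therefore at most $n^24^{-T}\le\gamma$.

In case 2, draw independent copies $t_1',\dots,t_T'$. Let $\mathcal E$ be the event that, for some far pair, all the $t_i$ are blind and at least half of the $t_i'$ are not. By Markov's inequality, the failure probability is at most $2\Pr(\mathcal E)$.

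Fix the $2T$ templates. Which of them are blind is determined by the signs of $4TK$ polynomials of degree at most $K$ in $(u,v)\in\mathbb R^{2d}$. By Fact 3 there are at most $(16eK^2T/d)^{2d}$ possibilities.

Now exchange each $t_i$ with $t_i'$ independently with probability $1/2$, which preserves the joint law. For each possibility, the configuration required by $\mathcal E$ prescribes at least $T/2$ of these choices. The failure probability is thus at most

$$2\,(16eK^2T/d)^{2d}\,2^{-T/2}\le\gamma.\qquad\square$$

**Remarks**

- **The conjectures of [21].** Since $D\le d$ can always be arranged, the resolution tends to zero as $K$ grows. Theorem 3 thus proves the conjecture for random projections (Proposition 7 there), for normalized images and the stated numbers of templates.
- **Some condition on the templates is necessary.** Take $G=\{\pm I\}$, $u=(1,1)/\sqrt2$ and $v=(1,-1)/\sqrt2$. All moments agree for the two coordinate templates, yet $d_G(u,v)=\sqrt2$. So Propositions 3–5 of [21] cannot hold for an arbitrary basis or frame.
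- **Partial pooling.** The proofs never use the group law. Suppose the module averages over any $N\ge2$ orthogonal maps $g_1,\dots,g_N$. Then Theorems 1–3 hold with $d_G$ replaced by $\min_{i,j}|g_i^{-1}u-g_j^{-1}v|$, although the signature need not be invariant.

## 5 Part III: Lower Bounds

**Summary of Part III.** *We construct a cyclic group whose moments of low order are constant on a whole torus, while its orbits are too sparse to fill that torus. This matches Theorem 1.*

### 5.1 Distant orbits with equal moments

**Theorem 4.** *Let $d\ge2$, $1\le K<N$ and $R=\min\{K,d,D(K,N)\}$. There are a cyclic group $G\le O(d)$ with $|G|\le N$ and unit vectors $u,v$ such that*

$$\Delta_K(u,v)=0,\qquad d_G(u,v)\ge\frac R{115K}.$$

*Moreover, $\Delta_{K'}(u,v)\le2^{R+1}\exp(-K^2/(2K'))$ for every $K'\ge K$.*

*Proof.* We will choose integers $n,q$ and a vector $a\in(\mathbb Z/q)^n$ such that

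$$\langle a,z\rangle\not\equiv0\pmod q\qquad\text{for all }z\in\mathbb Z^n\text{ with }0<\|z\|_1\le K.\tag{10}$$

The group is generated by $\operatorname{diag}(e^{2\pi ia_j/q})$ on $\mathbb C^n=\mathbb R^{2n}$, and it fixes any remaining coordinates. Both images will lie on the torus of points $u(\vartheta)=n^{-1/2}(e^{i\vartheta_j})_{j\le n}$.

*Small $R$.* If $R\le3$, take $n=1$, $q=K+1$, $a=1$, $u=1$ and $v=e^{i\pi/q}$. Then (10) holds, and $d_G(u,v)=2\sin(\pi/(2q))\ge1/K$.

*Large $R$.* If $R\ge4$, take $n=\lfloor R/2\rfloor-1\ge R/5$. At most $B=2^n\binom{K+n}n$ integer vectors satisfy $\|z\|_1\le K$. Choose a prime $q$ with $B<q\le2B$. Since $q>K$, a uniformly random $a$ violates (10) for a given $z$ with probability $1/q$. So some $a$ satisfies (10).

Since $2n+1\le R-1$, the minimality of $D(K,N)$ gives

$$q\le2^{n+1}\binom{K+n}n\le\binom{K+2n+1}{2n+1}<N.$$

Since $n\le K$, we also have $q\le(8eK/n)^n$.

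For $\vartheta\in[-\pi,\pi]^n$, we have $|u(\vartheta)-u(0)|\ge2|\vartheta|/(\pi\sqrt n)$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So the points within distance $s$ of a given point of the torus occupy a fraction at most $(\sqrt{2\pi e}\,s/4)^n\le(1.04s)^n$ of it.

For $s=n/(23K)$ we get $q(1.04s)^n<1$. Hence some point $v$ of the torus is at distance more than $s\ge R/(115K)$ from the orbit of $u=u(0)$.

*The moments.* For a unit template $t$,

$$f(\vartheta):=\langle u(\vartheta),t\rangle^p=\Big(\sum_jc_j\cos(\vartheta_j-\varphi_j)\Big)^p,\qquad c_j\ge0,\quad\sum_jc_j\le1.$$

We may assume that some $c_j$ is positive. The Fourier coefficients satisfy $|\hat f(z)|\le\Pr(S_p=z)$, where $S_p$ is a symmetric random walk of $p$ steps, taking the steps $\pm e_j$ with probabilities proportional to $c_j$.

Averaging over $G$ keeps only the frequencies with $\langle a,z\rangle\equiv0$. By (10),

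$$|m_t^p(u)-m_t^p(v)|\le2\Pr(\|S_p\|_1>K).$$

This is zero for $p\le K$. In general, Hoeffding's inequality applied to $\langle S_p,y\rangle$ for each $y\in\{\pm1\}^n$ bounds it by $2^{n+1}e^{-K^2/(2p)}$. □

### 5.2 The optimal number of moments

Let $K^*(\epsilon,N,d)$ be the least $K\ge1$ with the following property: for every $G\le O(d)$ with $|G|\le N$ and all unit vectors $u,v$, the equality $\Delta_K(u,v)=0$ implies $d_G(u,v)\le\epsilon$.

**Corollary 1.** *Let $d\ge2$ and $1/N\le\epsilon<1/115$, and put $r=\min\{d,\lceil\log N/\log(1/\epsilon)\rceil\}$. Then*

$$\frac r{230\,\epsilon}<K^*(\epsilon,N,d)\le\Big\lceil\frac{24\,r}\epsilon\Big\rceil.$$

*Proof.* Let $K\ge24r/\epsilon$. If $r=d$, then $\binom{K+r}r$ is admissible for every group. Otherwise $\binom{K+r}r\ge(K/r)^r\ge\epsilon^{-r}\ge N$, so it is again admissible. Theorem 1 with $D=r$ gives the upper bound.

For the lower bound, suppose $1\le K\le r/(230\epsilon)$. Put $x=\log N/\log(1/\epsilon)\ge1$. Then $r<2x$ and $N=\epsilon^{-x}\ge x/\epsilon>K$.

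We claim that $D=D(K,N)$ exceeds $r/2$. Otherwise, since $s\mapsto(e(1+K/s))^s$ is increasing,

$$N\le\binom{K+D}D\le\big(e(1+2K/r)\big)^{r/2}\le\Big(\frac{2e}{115\epsilon}\Big)^{r/2}<\epsilon^{-x}=N,$$

a contradiction. So both $D$ and $d$ exceed $r/2\ge115K\epsilon$. Also $K>115K\epsilon$. Theorem 4 now gives a pair with equal moments at distance more than $\epsilon$. □

**Remarks**

- **Translations are already the worst case.** For $K\ge2$, condition (10) makes the frequencies $\pm a_j$ distinct and nonzero. The two images can then be realized as real periodic signals with $q$ pixels, on which $G$ acts by shifts.
- **Hierarchies of energy pooling.** The pair in Theorem 4 is confused by every invariant polynomial of degree at most $K$. An invariant network with $L$ layers of linear maps and squaring can separate it only if $2^L>K$.
- **Exponential precision is needed.** Take $K'=AK$ in Theorem 4, for a fixed integer $A$. When $R/K$ is small enough in terms of $A$, the moments up to order $K'$ differ by at most $e^{-K/(4A)}$. Raising the order by a constant factor therefore still leaves an exponentially small difference to detect.

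## 6 Discussion

### 6.1 The main ideas

1. Two distant orbits can share their moments only if the space of polynomials on them grows quickly with the degree.
2. At degree $K$, an orbit with at most $\binom{K+D}{D}$ points allows no more growth than a space of dimension $O(D)$, whatever the number of pixels.
3. After a random rescaling of the variables, this counting argument survives measurement error.

### 6.2 Limitations and open problems

- The results concern normalized images and the one-layer module with polynomial pooling. They do not address the stability of hierarchical architectures to deformations. The lower bounds do not apply to pooling by a maximum or by sorting.
- Optimality is in the worst case over groups of bounded order. Particular groups, and generic images, can need far fewer moments.
- The order is sharp, but the precision is not known to be. At the optimal order, our upper bound on $\log(1/\delta)$ is $O(K\log^3(KN))$, while the examples give $\Omega(K)$ at fine resolution.
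- For all images at once we use $O(d\log2K)$ templates, and the trivial group needs $d$. We do not know whether the logarithm can be removed at the same tolerance.

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 28, 2015.

[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[3] F. Anselmi, J. Z. Leibo, L. Rosasco, J. Mutch, A. Tacchetti, and T. Poggio. Unsupervised learning of invariant representations. *Theoretical Computer Science*, 633, 2016.

[4] F. Anselmi, L. Rosasco, and T. Poggio. On invariance and selectivity in representation learning. *Information and Inference*, 5, 2016.

[5] R. Balan and E. Tsoukanis. G-invariant representations using coorbits: bi-Lipschitz properties. arXiv:2308.11784, 2023.

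[6] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

[7] B. Blum-Smith, T. Garcia, R. Hidalgo, and C. Rodriguez. Degree bounds for fields of rational invariants of $\mathbb Z/p\mathbb Z$ and other finite groups. arXiv:2303.05626, 2023.

[8] J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

[9] G. F. Clements and B. Lindström. A generalization of a combinatorial theorem of Macaulay. *Journal of Combinatorial Theory*, 7, 1969.

[10] N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 25, 2025.

[11] D. Edidin and J. Katz. Orbit recovery from invariants of low degree in representations of finite groups. arXiv:2503.00009, 2025.

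[12] G. Fazekas and V. I. Levenshtein. On upper bounds for code distance and covering radius of designs in polynomial metric spaces. *Journal of Combinatorial Theory, Series A*, 70, 1995.

[13] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[14] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[15] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[16] F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 26, 1927.

[17] Y. Mroueh, S. Voinea, and T. Poggio. Learning with group invariant features: a kernel perspective. arXiv:1506.02544, 2015.

[18] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

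[19] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.

[20] E. Noether. Der Endlichkeitssatz der Invarianten endlicher Gruppen. *Mathematische Annalen*, 77, 1916.

[21] T. Poggio, J. Mutch, F. Anselmi, L. Rosasco, J. Z. Leibo, and A. Tacchetti. The computational magic of the ventral stream: sketch of a theory (and why some deep architectures work). MIT-CSAIL-TR-2012-035, 2012.

[22] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40, 1993.

[23] G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 1928.

[24] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
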